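\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Laplacian Criteria for\\ Signed Nonlinear Networks}
\author{Claude}
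\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear consensus network with positive and negative weights reaches agreement exactly when its signed Laplacian is positive semidefinite with a simple zero eigenvalue. This work determines the nonlinear edge functions for which this test still guarantees agreement, for scalar outputs and undirected graphs with any number of negative edges. Let the edges apply weighted copies of one odd, continuous, sign-preserving function $\psi$. We prove that the test guarantees global agreement of single integrators on every signed graph if and only if $\zeta\psi(\zeta)$ is a function of negative type. Equivalently, $\psi$ is a nonnegative linear gain plus the sine transform of a nonincreasing function. The hyperbolic tangent, the arctangent and the finite-time power laws qualify, while the hard saturation fails already with two negative edges. More generally, we characterize all valid assignments of Laplacian weights to any family of continuous edge functions that contains an attracting member of positive weight and a repelling member. Every valid test also covers nonlinear integrators. Along solutions with bounded and uniformly continuous output differences, it covers maximal equilibrium-independent passive (MEIP) nodes with a common unforced equilibrium output as well. Finally, among continuously differentiable $\psi$ with positive slope, we characterize those for which no signed graph has an exponentially stable cluster state.
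\end{abstract}
\begin{IEEEkeywords}
Consensus, functions of negative type, nonlinear networks, passivity, signed networks.
\end{IEEEkeywords}

\section{Introduction}

Agents in a network may repel some of their neighbors while they are attracted to others. Distrust, faults and attacks all produce such interactions, and a standard model for them is a diffusive coupling with weights of both signs~\cite{Shi2019}. The basic question about such a \emph{signed network} is whether the agents still reach agreement.

For linear couplings the question is settled by the signed Laplacian. Single integrators agree from every initial state if and only if this matrix is positive semidefinite with a simple zero eigenvalue. Its inertia was bounded in terms of the graph in~\cite{Bronski2014}. The work of~\cite{Zelazo2014,Zelazo2017} expressed the tolerable size of a negative weight through an effective resistance, and arbitrary sets of negative edges were treated in~\cite{Chen2021}.

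Much less is known for nonlinear couplings, such as saturating protocols or the finite-time protocols of~\cite{Wang2010}. Sector-bounded perturbations of linear edges were considered in~\cite{Zelazo2017}, but a global sector bound gives a saturating positive edge the weight zero. The local stability of a given equilibrium was studied in~\cite{Homs2021}, and the terminal behavior of networks with negative differential conductances in~\cite{Franci2025}. The closest work is that of Chen, Zelazo, Wang and Shen~\cite{Chen2020}. They defined signed nonlinear networks within the passivity framework of~\cite{Arcak2007,Burger2014}, and derived a global convergence criterion from an \emph{equivalent edge function}. Their criterion concerns integrator nodes and static edges, with one negative edge or with several of which no two lie on a common cycle. They left general maximal equilibrium-independent passive (MEIP) nodes and dynamic edges open.

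This paper asks when the linear theory, with no restriction on the negative edges, carries over to a nonlinear network. The answer is given by the functions of \emph{negative type} of Schoenberg and von Neumann~\cite{Schoenberg1938,vNS1941}. The duality between semidefinite Laplacians and squared Euclidean distances is standard in the theory of metric embeddings~\cite{LLR1995}, \cite[Ch.~15]{Matousek2002}, and it leads quickly to a sufficient condition. Our principal result is the converse: the mere absence of spurious equilibria forces a function of negative type to exist. The contributions are the following.
\begin{itemize}
\item[i)] For a common odd, continuous, sign-preserving protocol $\psi$, the Laplacian test implies global agreement of single integrators on all signed graphs if and only if $\zeta\psi(\zeta)$ is of negative type (Corollary~\ref{cor_common}). This is a case of Theorem~\ref{thm_main}, which describes all valid Laplacian tests for any family of continuous edge functions with an attracting member of positive weight and a repelling member.
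\item[ii)] These tests apply to nonlinear integrators. They also apply to MEIP nodes with a common unforced equilibrium output, and to dynamic edges that satisfy a matching dissipation inequality, along solutions with bounded and uniformly continuous output differences (Theorem~\ref{thm_suff}).
\item[iii)] For protocols such as $\tanh$, we give a necessary and sufficient condition for global agreement of single integrators on each signed graph (Theorem~\ref{thm_exact}). For every protocol that is concave on $[0,\infty)$, the Laplacian test is valid once the negative weights are multiplied by $1.27$ (Corollary~\ref{cor_concave}).
\item[iv)] A continuously differentiable protocol with $\psi'>0$ produces an exponentially stable cluster state on some signed graph if and only if $\zeta\psi(\zeta)/\psi'(\zeta)$ is not of negative type (Theorem~\ref{thm_cluster}).
\end{itemize}

Section~\ref{sec_model} sets up the model and recalls functions of negative type. Section~\ref{sec_agree} derives agreement from the Laplacian. The converse results are proved in Section~\ref{sec_class}. Section~\ref{sec_example} works out an example, and Section~\ref{sec_conclusion} concludes.

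\paragraph*{Preliminaries}
A graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ is finite and undirected, with $n\geq2$ nodes and no loops. Parallel edges are allowed. Each edge is given an orientation, and the column of the incidence matrix $E$ for an edge from $i$ to $j$ is $\mathbf{e}_{ij}=\mathbf{e}_i-\mathbf{e}_j$. Real weights $w_k$ define the signed Laplacian $L=E\diag(w_k)E^\top$. We write $L=L_+-L_-$, where $L_\pm$ have the weights $\max\{\pm w_k,0\}$. For a symmetric $M$ with $M\one=\mathbf{0}$, let $\lambda(M)$ be its least eigenvalue on $\one^\perp$. We call $M$ \emph{definite} if $\lambda(M)>0$. The \emph{cut} defined by a nonempty proper subset $\mathcal{S}\subset\mathcal{V}$ has the weight $\one_{\mathcal{S}}^\top L\one_{\mathcal{S}}$, where $\one_{\mathcal{S}}$ is the indicator vector.

\section{Signed Networks and Negative Type}\label{sec_model}
This section describes the networks under study and the class of functions that appears in all of our results.

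\subsection{The Network Model}
We use the model of~\cite{Chen2020}. Node $i$ is a system
\begin{equation}\label{eq_node}
\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),
\end{equation}
with scalar input and output. Edge $k$ maps its \emph{tension} $\zeta_k$ to its \emph{flow} $\mu_k$, and the interconnection is
\begin{equation}\label{eq_inter}
\boldsymbol{\zeta}=E^\top\by,\qquad \bu=-E\boldsymbol{\mu}.
\end{equation}
Hence $\one^\top\bu=0$ and $\bu^\top\by=-\boldsymbol{\zeta}^\top\boldsymbol{\mu}$.

\begin{assumption}\label{asp_node}
There are $\beta\in\R$ and storage functions $S_i(x_i)\geq0$ such that $\dot S_i\leq u_i(y_i-\beta)$ along the trajectories of every node~\eqref{eq_node}.
\end{assumption}

This holds for MEIP nodes~\cite{Burger2014} that share an equilibrium pair $(0,\beta)$, which is the standing assumption of~\cite{Chen2020}. Separately, we consider the \emph{nonlinear integrators}
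\begin{equation}\label{eq_int}
\dot x_i=\gamma_i(u_i),\qquad y_i=x_i,
\end{equation}
where $\gamma_i$ is continuous and $u\gamma_i(u)>0$ for $u\neq0$. Single integrators, $\gamma_i(u)=u$, belong to both classes.

Solutions are always taken to be maximal, and they need not be unique. A solution \emph{reaches agreement} if it is defined on $[0,\infty)$ and $y_i(t)-y_j(t)\to0$ for all $i,j$. It is \emph{regular} if it is defined on $[0,\infty)$ and all these differences are bounded and uniformly continuous.

Unless stated otherwise, edges are \emph{static}: $\mu_k=\psi_k(\zeta_k)$, with $\psi_k$ continuous and $\psi_k(0)=0$. The \emph{power} and the \emph{cocontent} of the edges are
\begin{equation*}
P(\by)=\sum_k\zeta_k\psi_k(\zeta_k),\qquad
V(\by)=\sum_k\int_0^{\zeta_k}\psi_k(r)\,dr.
\end{equation*}
A \emph{disagreement equilibrium} is a nonconstant vector $\by$ at which $\bu=\mathbf{0}$. It is a rest point for the nodes~\eqref{eq_int}, and $P(\by)=0$ there.

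\begin{definition}
A \emph{protocol} is an odd continuous function $\psi$ with $\psi(\zeta)>0$ for $\zeta>0$. A \emph{$\psi$-network} has the edges $\mu_k=w_k\psi(\zeta_k)$, with weights $w_k$ of either sign.
\end{definition}

\subsection{Functions of Negative Type}
A kernel $d$ on a set is \emph{Hilbertian} if $d(i,j)=\|z_i-z_j\|^2$ for some vectors $z_i$ in a real Hilbert space. A function $D$ on a subgroup of $\R$ is of \emph{negative type} if the kernel $D(r-r')$ is Hilbertian. Such a function is even and nonnegative, vanishes at $0$, and has a subadditive square root. We write $\cD$ for the set of continuous functions of negative type on $\R$. The following facts are classical~\cite{Schoenberg1938,vNS1941,BCR1984}.
\begin{itemize}
\item[F1)] A symmetric kernel with zero diagonal is Hilbertian if and only if $\sum_{i,j}a_ia_jd(i,j)\leq0$ for all finitely supported real $a$ with $\sum_ia_i=0$. Hilbertian kernels thus form a convex cone that is closed under pointwise limits.
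\item[F2)] If $\kappa$ is a real positive definite function, then $\kappa(0)-\kappa$ is of negative type. Products and pointwise limits of positive definite functions are positive definite, and so is $(1+r^2)^{-1}$.
\item[F3)] $D\in\cD$ if and only if
\begin{equation}\label{eq_LK}
D(\zeta)=c\zeta^2+\int_{(0,\infty)}(1-\cos\omega\zeta)\,d\nu(\omega),
\end{equation}
where $c\geq0$ and $\nu$ is a nonnegative measure with $\int\min\{1,\omega^2\}\,d\nu<\infty$.
\end{itemize}

\begin{definition}
A protocol $\psi$ is a \emph{Schoenberg protocol} if $\zeta\psi(\zeta)$ belongs to $\cD$.
\end{definition}

Two elementary consequences of~\eqref{eq_LK} make this property easy to check.

\begin{lemma}\label{lm_sine}
A protocol $\psi$ is a Schoenberg protocol if and only if
\begin{equation*}
\psi(\zeta)=c\zeta+\lim_{T\to\infty}\int_0^Tm(t)\sin(t\zeta)\,dt,
\end{equation*}
where $c\geq0$ and $m$ is nonincreasing on $(0,\infty)$, tends to zero, and satisfies $\int_0^1t\,m(t)\,dt<\infty$.
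\end{lemma}
\begin{IEEEproof}
Up to null sets, these functions $m$ correspond to the measures in~\eqref{eq_LK} through $m(t)=\nu((t,\infty))$. By Fubini's theorem,
\begin{equation*}
\zeta\int_0^Tm(t)\sin(t\zeta)\,dt=\int\bigl(1-\cos(\zeta\min\{\omega,T\})\bigr)\,d\nu(\omega).
\end{equation*}
Let $T\to\infty$ and use dominated convergence.
\end{IEEEproof}

\begin{lemma}\label{lm_flat}
If $D\in\cD$ and $D(\zeta)=a\zeta^2+o(\zeta^4)$ as $\zeta\to0$, then $D(\zeta)=a\zeta^2$ for all $\zeta$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq_LK}, $4D(\zeta)-D(2\zeta)=2\int(1-\cos\omega\zeta)^2d\nu$. Divide by $\zeta^4$ and let $\zeta\to0$. Fatou's lemma gives $\int\omega^4d\nu=0$, so $\nu=0$.
\end{IEEEproof}

\begin{example}\label{ex_table}
Standard sine transforms show that the following are Schoenberg protocols, with $c=0$:
\begin{equation*}
\begin{array}{l|l}
\psi(\zeta)&m(t)\\ \hline
\tanh\zeta&1/\sinh(\pi t/2)\\
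\arctan\zeta&e^{-t}/t\\
\erf\zeta&2e^{-t^2/4}/(\pi t)\\
\zeta/(1+\zeta^2)&e^{-t}\\
\sign(\zeta)|\zeta|^\alpha,\ 0<\alpha<1&\mathrm{const}\cdot t^{-1-\alpha}
\end{array}
\end{equation*}
The fourth is not monotone. By Lemma~\ref{lm_flat}, the hard saturation $\sat(\zeta)=\sign(\zeta)\min\{|\zeta|,1\}$ is not a Schoenberg protocol.
\end{example}

\section{Agreement of Signed Nonlinear Networks}\label{sec_agree}
We first attach a Laplacian test to each function of negative type that is positive away from the origin. We then sharpen it to an exact criterion for a class of common protocols.

\subsection{Weights for Nonlinear and Dynamic Edges}
\begin{definition}\label{def_weight}
Let $D\in\cD$. A static or dynamic edge has \emph{$D$-weight} $w_k\in\R$ if along each of its trajectories there is a constant $b_k$ such that
\begin{equation*}
\int_0^T\zeta_k\mu_k\,dt\geq w_k\int_0^TD(\zeta_k)\,dt-b_k\quad\text{for all }T\geq0.
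\end{equation*}
For a static edge this means $\zeta\psi_k(\zeta)\geq w_kD(\zeta)$ for all $\zeta$.
\end{definition}

The choice $D(\zeta)=\zeta^2$ gives the usual sector bound. If $\psi$ is a Schoenberg protocol and $D(\zeta)=\zeta\psi(\zeta)$, then the weights of a $\psi$-network are $D$-weights. The next inequality is the standard link between spectral gaps and Hilbert space; see~\cite[Ch.~15]{Matousek2002}.

\begin{lemma}\label{lm_comp}
For all real weights $w_k$, all $D\in\cD$ and all $\by\in\R^n$,
\begin{equation*}
\sum_kw_kD(\zeta_k)\geq\frac{\lambda(L)}{n}\sum_{i<j}D(y_i-y_j).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Every $\bx\in\R^n$ satisfies $\bx^\top L\bx\geq\frac{\lambda(L)}{n}\sum_{i<j}(x_i-x_j)^2$. Write $D(y_i-y_j)=\|z_i-z_j\|^2$, apply this inequality to each coordinate of the vectors $z_i$, and add.
\end{IEEEproof}

\begin{theorem}\label{thm_suff}
Let $D\in\cD$ be positive away from the origin. Consider a network whose edges have $D$-weights $w_k$, and suppose that their Laplacian $L$ is definite.
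\begin{itemize}
\item[i)] Under Assumption~\ref{asp_node}, every regular solution reaches agreement. The edges may be dynamic.
\item[ii)] For the nodes~\eqref{eq_int} and static edges, every solution reaches agreement.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Put $Q(\by)=\frac{\lambda(L)}{n}\sum_{i<j}D(y_i-y_j)$. If the output differences are bounded, then $Q(\by(t))\to0$ implies agreement. We use Barbalat's lemma~\cite{Khalil2002}: an integrable, uniformly continuous function on $[0,\infty)$ tends to zero.

i) By~\eqref{eq_inter}, $\sum_i\dot S_i\leq-\boldsymbol{\zeta}^\top\boldsymbol{\mu}$. Definition~\ref{def_weight} and Lemma~\ref{lm_comp} give
\begin{equation}\label{eq_diss}
\sum_iS_i(x_i(T))+\int_0^TQ(\by)\,dt\leq\sum_iS_i(x_i(0))+\sum_kb_k.
\end{equation}
Along a regular solution, $Q(\by(t))$ is therefore integrable and uniformly continuous, so it tends to zero.

ii) Here $P\geq Q$ by Lemma~\ref{lm_comp}, and hence
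\begin{equation*}
V(\by)=\int_0^1P(\theta\by)\frac{d\theta}{\theta}\geq\frac{\lambda(L)}{n}\sum_{i<j}\int_0^{|y_i-y_j|}\frac{D(r)}{r}\,dr.
\end{equation*}
Since $\sqrt D$ is even and subadditive, $0<D(1)\leq2D(r)+2D(r+1)$. Thus $\int_1^\infty D(r)\,dr/r=\infty$, and the output differences are bounded on each sublevel set of $V$. Along a solution,
\begin{equation}\label{eq_Vdot}
\dot V=-\sum_iu_i\gamma_i(u_i)\leq0,
\end{equation}
as in~\cite[Thm.~2]{Chen2020}. So the differences, $\bu$ and $\dot{\by}$ are bounded, and the solution is regular. As $V\geq0$, Barbalat's lemma applied to~\eqref{eq_Vdot} gives $\bu\to\mathbf{0}$. Finally, $Q(\by)\leq P(\by)=-\bu^\top(\by-y_1\one)\to0$.
\end{IEEEproof}

\begin{remark}\label{rmk_regular}
Suppose in part i) that the edges are static, $f_i$ and $h_i$ are continuous, $h_i$ does not depend on $u_i$, and each $S_i$ is radially unbounded on a Euclidean state space. Then~\eqref{eq_diss} bounds the state, and every solution is regular.
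\end{remark}

\begin{example}
Negative edges may be delayed or filtered without changing the test. Let $\psi$ be a nondecreasing Schoenberg protocol, let $D(\zeta)=\zeta\psi(\zeta)$, and consider the edge
\begin{equation*}
\mu(t)=\int_{[0,\tau]}\psi(\zeta(t-r))\,d\rho(r),
\end{equation*}
where $\rho$ is a signed measure of total variation $W$ and the initial history is bounded. This edge has $D$-weight $-W$, by the argument of Zames and Falb~\cite{ZF1968}. Indeed, $G(a)=\int_0^a\psi$ is even and convex, so $H=D-G\geq0$ and $|a\psi(a')|\leq G(a)+H(a')$. Consequently,
\begin{equation*}
\int_0^T|\zeta\mu|\,dt\leq W\int_0^TD(\zeta)\,dt+W\int_{-\tau}^0H(\zeta)\,dt.
\end{equation*}
\end{example}

The finite-time property of the power laws in~\cite{Wang2010} also survives negative weights.

\begin{corollary}
Consider a $\psi$-network of single integrators with $\psi(\zeta)=\sign(\zeta)|\zeta|^\alpha$, $0<\alpha<1$, and definite $L$. Let $U=\sum_{i<j}(y_i-y_j)^2$. Then the outputs coincide for all
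\begin{equation*}
t\geq\frac{U(0)^{(1-\alpha)/2}}{(1-\alpha)\lambda(L)}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lm_comp}, $\dot U=-2nP\leq-2\lambda(L)\sum_{i<j}|y_i-y_j|^{1+\alpha}\leq-2\lambda(L)U^{(1+\alpha)/2}$. Integrate this inequality.
\end{IEEEproof}

\subsection{An Exact Criterion}
The next theorem applies to the first four protocols of Example~\ref{ex_table}, since their functions $m$ are strictly decreasing.

\begin{theorem}\label{thm_exact}
Let $\psi$ be a Schoenberg protocol that is differentiable at $0$, and suppose that the support of its measure $\nu$ contains an interval. In a $\psi$-network of single integrators, every solution reaches agreement if and only if $L$ is positive semidefinite and every cut has positive weight. In that case, every regular solution also reaches agreement for any nodes that satisfy Assumption~\ref{asp_node}.
\end{theorem}
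\begin{IEEEproof}
(Sufficiency) Let $\bv_\omega\in\mathbb{C}^n$ have the entries $e^{\mathrm{i}\omega y_j}$. By~\eqref{eq_LK},
\begin{equation*}
P(\by)=c\,\by^\top L\by+\frac12\int\bv_\omega^*L\bv_\omega\,d\nu(\omega)\geq0.
\end{equation*}
If $P(\by)=0$, then $L\bv_\omega=\mathbf{0}$ on the support of $\nu$, and by analyticity for all $\omega$. Distinct exponentials are linearly independent, so $L\one_{\mathcal{S}}=\mathbf{0}$ for each level set $\mathcal{S}$ of $\by$. No cut has weight zero, so $\by$ is constant. Thus $P>0$ at all nonconstant vectors. The proof of Theorem~\ref{thm_suff}~i) and Remark~\ref{rmk_regular} now apply with $P$ in place of $Q$.

(Necessity) With $D(\zeta)=\zeta\psi(\zeta)$, subadditivity gives $N^2D(1/N)\geq D(1)$ for all integers $N\geq1$, so $\psi'(0)>0$. If $\bx^\top L\bx<0$, then
\begin{equation*}
V(\epsilon\bx)=\tfrac12\psi'(0)\epsilon^2\bx^\top L\bx+o(\epsilon^2)
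\end{equation*}
is negative for small $\epsilon>0$. By~\eqref{eq_Vdot}, a solution that starts there cannot reach agreement. If $L$ is positive semidefinite and the cut of $\mathcal{S}$ has weight zero, then $L\one_{\mathcal{S}}=\mathbf{0}$. At $\by=\one_{\mathcal{S}}$ we then have $\bu=-\psi(1)L\one_{\mathcal{S}}=\mathbf{0}$, so this is a disagreement equilibrium.
\end{IEEEproof}

\begin{remark}
When $L$ is positive semidefinite with a multiple zero eigenvalue, the linear network can form clusters~\cite{Zelazo2014}. The $\tanh$-network on the same graph still reaches agreement, unless a cut has weight zero.
\end{remark}

\section{Classification of Laplacian Tests}\label{sec_class}
We now turn to the converse. If a test excludes an equilibrium at $\by$, convex duality gives a lower bound for $-\bxi^\top\bu$, where $\bxi$ is an unknown monotone function of $\by$. A bound on the power requires $\bxi=\by$. We first reduce to a multiplier whose increments form a geometric sequence, and then show that such a multiplier can be replaced by $\by$.

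\subsection{Libraries of Edge Functions}
To treat agreement and clustering together, we allow several weights on each edge and let them depend on the tension.

\begin{definition}
An \emph{edge type} with $p$ weights is a tuple $a=(\psi_a,w_{a,1},\ldots,w_{a,p})$ of continuous real functions on $\R$ with $\psi_a(0)=0$. A \emph{library} $\cA$ is any set of such types. In a \emph{network over $\cA$}, each oriented edge $k$ has a type $a(k)\in\cA$ and a gain $g_k>0$, and $\mu_k=g_k\psi_{a(k)}(\zeta_k)$. For $s=1,\ldots,p$, we let $L_s(\by)$ be the Laplacian with the weights $g_kw_{a(k),s}(\zeta_k)$. An \emph{obstruction} is a network over $\cA$ with a disagreement equilibrium $\by$ at which all $L_s(\by)$ are definite.
\end{definition}

The functions $\psi_a$ need not be odd or monotone. We require only one attracting type.

\begin{assumption}\label{asp_lib}
The library contains a type $*$ such that $\zeta\psi_*(\zeta)>0$ for $\zeta\neq0$, and $w_{*,s}(\zeta)>0$ for all $s$ and $\zeta$.
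\end{assumption}

Fix a mesh $\delta>0$ and an interval $I$ of integers. A \emph{certificate} on $I$ is a tuple $C=(\ell,d_1,\ldots,d_p)$ of the following kind. There is a number $\ell_i\geq0$ for each pair $i,i+1\in I$, and each $d_s$ is a Hilbertian kernel on $I$. With $\ell(i,j)=\ell_i+\cdots+\ell_{j-1}$, they satisfy
\begin{equation}\label{eq_cert}
\ell(i,j)\sign(\zeta)\psi_a(\zeta)\geq\sum_{s=1}^pw_{a,s}(\zeta)\,d_s(i,j)
\end{equation}
for all $i<j$ in $I$, all $a\in\cA$, and both values $\zeta=\pm(j-i)\delta$.

\begin{lemma}\label{lm_finite}
Suppose that Assumption~\ref{asp_lib} holds and $\cA$ has no obstruction. Then for every $N\geq1$ there is a certificate on $\{0,\ldots,N\}$ with $\ell\neq0$.
\end{lemma}
\begin{IEEEproof}
Take the nodes $0,\ldots,N$ and the outputs $y_i=i\delta$. Let $\mathcal{X}$ be the space of tuples $(\bv,M_1,\ldots,M_p)$ with $\bv\perp\one$, $M_s$ symmetric and $M_s\one=\mathbf{0}$. Let $\mathcal{C}\subset\mathcal{X}$ consist of the finite positive combinations of the tuples
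\begin{equation*}
\bigl(\psi_a(\zeta)\mathbf{e}_{ij},\ w_{a,1}(\zeta)\mathbf{e}_{ij}\mathbf{e}_{ij}^\top,\ \ldots,\ w_{a,p}(\zeta)\mathbf{e}_{ij}\mathbf{e}_{ij}^\top\bigr),
\end{equation*}
where $a\in\cA$, $i\neq j$ and $\zeta=(i-j)\delta$. Each element of $\mathcal{C}$ equals $(-\bu,L_1(\by),\ldots,L_p(\by))$ for a network over $\cA$. Let $\mathcal{O}$ be the set of tuples with $\bv=\mathbf{0}$ and all $M_s$ definite. By hypothesis, $\mathcal{C}\cap\mathcal{O}=\emptyset$.

Two disjoint nonempty convex sets in finite dimension are weakly separated by a hyperplane~\cite[Sec.~11]{Rockafellar1970}. Both sets are invariant under positive scaling, so the hyperplane contains the origin. Hence there is a nonzero $(\bxi,Z_1,\ldots,Z_p)\in\mathcal{X}$ such that $\bxi^\top\bv-\sum_s\tr(Z_sM_s)$ is nonnegative on $\mathcal{C}$ and nonpositive on $\mathcal{O}$. By the second property, each $Z_s$ is positive semidefinite, so $d_s(i,j)=\mathbf{e}_{ij}^\top Z_s\mathbf{e}_{ij}$ is Hilbertian. By the first,
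\begin{equation*}
(\xi_i-\xi_j)\psi_a(\zeta)\geq\sum_sw_{a,s}(\zeta)d_s(i,j),\qquad\zeta=(i-j)\delta.
\end{equation*}
The case $a=*$ shows that $\ell_i=\xi_{i+1}-\xi_i\geq0$, and~\eqref{eq_cert} follows. If $\ell=0$, then $\bxi=\mathbf{0}$, and the same case forces $d_s=0$ and thus $Z_s=0$ for all $s$. This is a contradiction.
\end{IEEEproof}

\subsection{Self-Similar Certificates}
The next lemma uses the fixed point argument familiar from the Perron--Frobenius theorem. We write $\mathbb{N}=\{0,1,\ldots\}$ and $0^0=1$.

\begin{lemma}\label{lm_eigen}
Under the hypotheses of Lemma~\ref{lm_finite}, there are a certificate on $\mathbb{N}$ and a number $q\in[0,1]$ such that, for all $i,j,s$,
\begin{equation*}
\ell_i=q^i,\qquad d_s(i+1,j+1)=q\,d_s(i,j).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The case $a=*$ of~\eqref{eq_cert} gives
\begin{equation}\label{eq_bound}
0\leq d_s(i,j)\leq\frac{\psi_*((j-i)\delta)}{w_{*,s}((j-i)\delta)}\,\ell(i,j),\qquad i<j.
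\end{equation}
Bounds on the numbers $\ell_i$ thus bound every entry of a certificate. By F1, the certificates on an interval form a convex cone that is closed under entrywise limits. They are preserved by restricting, translating and reflecting the interval. Reflection is allowed because~\eqref{eq_cert} is imposed for both signs of $\zeta$.

Take a certificate from Lemma~\ref{lm_finite} and an index $i_0$ at which $\ell_i$ is largest. After a reflection, we may assume $i_0\leq N/2$. Restrict to $\{i_0,\ldots,N\}$, translate $i_0$ to $0$, and divide by $\ell_{i_0}$. The result is defined on an interval of length at least $N/2$, and it has $\ell_0=1$ and $\ell_i\leq1$. A diagonal subsequence as $N\to\infty$ yields a certificate $C^\circ$ on $\mathbb{N}$ with these two properties.

Let $\mathsf{T}$ be the shift, which replaces $\ell_i$ by $\ell_{i+1}$ and $d_s(i,j)$ by $d_s(i+1,j+1)$. It maps certificates on $\mathbb{N}$ to certificates on $\mathbb{N}$. For $\frac12\leq\theta<1$, the series $\sum_{r\geq0}\theta^r\mathsf{T}^rC^\circ$ converges entrywise by~\eqref{eq_bound}. Its sum is a certificate with $\ell_0\geq1$ and $\theta\ell_{i+1}\leq\ell_i$. Normalize it to $\ell_0=1$, so that $\ell_i\leq2^i$, and let $\theta\to1$ along a diagonal subsequence. The limit belongs to the set $\mathcal{K}$ of certificates on $\mathbb{N}$ with
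\begin{equation*}
1=\ell_0\geq\ell_1\geq\ell_2\geq\cdots.
\end{equation*}

Thus $\mathcal{K}$ is nonempty. It is convex and, by~\eqref{eq_bound}, compact in the product topology. The map $C\mapsto(C+\mathsf{T}C)/(1+\ell_1)$ is continuous and sends $\mathcal{K}$ into itself. A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point~\cite{Tychonoff1935}. At a fixed point, $\mathsf{T}C=qC$ with $q=\ell_1\in[0,1]$.
\end{IEEEproof}

For $0<q<1$, such a kernel describes a discrete spiral in Hilbert space. Continuous spirals were studied in~\cite{Fuglede2005}. The following lemma converts a spiral into a translation invariant kernel.

\begin{lemma}\label{lm_spiral}
Let $q\in[0,1]$, and let $d$ be a Hilbertian kernel on $\mathbb{N}$ with $d(i+1,j+1)=q\,d(i,j)$. Define $\Delta(0)=0$ and
\begin{equation*}
\Delta(\pm r)=\frac{r\,d(0,r)}{1+q+\cdots+q^{r-1}},\qquad r\geq1.
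\end{equation*}
Then $\Delta$ is of negative type on $\mathbb{Z}$.
\end{lemma}
\begin{IEEEproof}
Write $d(i,j)=\|z_i-z_j\|^2$. If $q=1$, then $\Delta(i-j)=d(i,j)$, and every finite subset of $\mathbb{Z}$ can be translated into $\mathbb{N}$. If $q=0$, then $z_1=z_2=\cdots$ and $\Delta(r)=d(0,1)|r|$. This is of negative type, as a sequence with orthogonal increments of equal length shows.

Let $q=e^{-2\eta}$ with $\eta>0$. Since $\|z_{i+1}-z_i\|=q^{i/2}\|z_1-z_0\|$, the sequence $z_i$ converges. Place the origin at its limit and put $A=\|z_0\|^2$. Then $\|z_i\|^2=\lim_jd(i,j)=Aq^i$, and polarization gives $\langle z_{i+1},z_{j+1}\rangle=q\langle z_i,z_j\rangle$. Therefore
\begin{equation*}
\langle q^{-i/2}z_i,\,q^{-j/2}z_j\rangle=\kappa(i-j)
\end{equation*}
for a positive definite function $\kappa$ on $\mathbb{Z}$ with $\kappa(0)=A$. For $r\geq1$,
\begin{align*}
d(0,r)&=2e^{-\eta r}\bigl(A\cosh\eta r-\kappa(r)\bigr),\\
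1+q+\cdots+q^{r-1}&=\frac{2e^{-\eta r}\sinh\eta r}{1-q}.
\end{align*}
Dividing, we obtain
\begin{equation}\label{eq_split}
\frac{\eta\,\Delta(r)}{1-q}=A(\eta r\coth\eta r-1)+\Bigl(A-\kappa(r)\frac{\eta r}{\sinh\eta r}\Bigr).
\end{equation}
Both sides are even and vanish at $0$, so~\eqref{eq_split} holds on $\mathbb{Z}$. Now recall Euler's expansions
\begin{align*}
x\coth x-1&=2\sum_{j\geq1}\Bigl(1-\frac{1}{1+x^2/(j\pi)^2}\Bigr),\\
\frac{x}{\sinh x}&=\prod_{j\geq1}\frac{1}{1+x^2/(j\pi)^2}.
\end{align*}
By F1 and F2, the first function is of negative type and the second is positive definite. Hence $\kappa(r)\,\eta r/\sinh\eta r$ is positive definite, with the value $A$ at $0$. Both terms on the right of~\eqref{eq_split} are thus of negative type.
\end{IEEEproof}

\begin{proposition}\label{pro_alt}
Suppose that Assumption~\ref{asp_lib} holds. If $\cA$ has no obstruction, then there are $D_1,\ldots,D_p\in\cD$ such that
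\begin{equation}\label{eq_alt}
\zeta\psi_a(\zeta)\geq\sum_{s=1}^pw_{a,s}(\zeta)D_s(\zeta),\qquad a\in\cA,\ \zeta\in\R.
\end{equation}
Conversely, if such functions exist and $\sum_sD_s$ is positive away from the origin, then $\cA$ has no obstruction.
\end{proposition}
\begin{IEEEproof}
For each mesh $\delta$, take the certificate of Lemma~\ref{lm_eigen}, and let $\Delta_s$ be the function that Lemma~\ref{lm_spiral} associates with $d_s$. Then $D_s^\delta(r\delta)=\delta\Delta_s(r)$ is of negative type on $\delta\mathbb{Z}$. Multiply~\eqref{eq_cert} for $(i,j)=(0,r)$ by $r\delta/\ell(0,r)$. This gives~\eqref{eq_alt} on $\delta\mathbb{Z}$, with $D^\delta_s$ in place of $D_s$. In particular,
\begin{equation*}
0\leq D_s^\delta(\zeta)\leq B_s(\zeta):=\zeta\psi_*(\zeta)/w_{*,s}(\zeta).
\end{equation*}
Along a diagonal subsequence of the meshes $\delta=2^{-j}$, each $D_s^\delta$ converges at every dyadic rational. The limits $D_s$ are of negative type on the dyadic rationals and satisfy~\eqref{eq_alt} there. Moreover,
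\begin{equation*}
\bigl|\sqrt{D_s(\zeta)}-\sqrt{D_s(\zeta')}\bigr|^2\leq D_s(\zeta-\zeta')\leq B_s(\zeta-\zeta'),
\end{equation*}
and $B_s$ is continuous with $B_s(0)=0$. So $D_s$ extends continuously to $\R$. The inequalities in F1 and~\eqref{eq_alt} extend by continuity.

For the converse, let $\by$ be the equilibrium of an obstruction. By~\eqref{eq_alt} and Lemma~\ref{lm_comp},
\begin{equation*}
0=P(\by)\geq\sum_s\frac{\lambda(L_s(\by))}{n}\sum_{i<j}D_s(y_i-y_j)>0,
\end{equation*}
which is impossible.
\end{IEEEproof}

\subsection{Agreement Analysis}
Let each type now carry one constant weight, $a=(\psi_a,w_a)$. The library is then a rule for replacing nonlinear edges by linear ones, and each network over it has a single Laplacian $L$. Our main theorem says which of these rules are valid.

\begin{theorem}\label{thm_main}
Let $\cA$ be a library with one constant weight per type. Suppose that Assumption~\ref{asp_lib} holds, and that some type is repelling, that is, $\zeta\psi_a(\zeta)<0$ for all $\zeta\neq0$. The following statements are equivalent.
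\begin{itemize}
\item[i)] In every network of single integrators over $\cA$ with definite $L$, every solution reaches agreement.
\item[ii)] No network over $\cA$ with definite $L$ has a disagreement equilibrium.
\item[iii)] There is $D\in\cD$ such that $\zeta\psi_a(\zeta)\geq w_aD(\zeta)$ for all $a\in\cA$ and $\zeta\in\R$.
\item[iv)] In every network over $\cA$ with definite $L$, agreement is reached by all solutions for the nodes~\eqref{eq_int}, and by all regular solutions for nodes that satisfy Assumption~\ref{asp_node}.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Statement iv) contains i). A disagreement equilibrium is a constant solution, so i) implies ii). Proposition~\ref{pro_alt} with $p=1$ shows that ii) implies iii). If iii) holds, the repelling type gives $w_aD(\zeta)<0$ for $\zeta\neq0$, so $D$ is positive away from the origin. The weights of $L$ are $D$-weights, and iv) follows from Theorem~\ref{thm_suff}.
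\end{IEEEproof}

For a common protocol, the theorem also determines the exact safety factor that the linear test requires.

\begin{corollary}\label{cor_common}
Let $\psi$ be a protocol and $K\geq1$. The following statements are equivalent.
\begin{itemize}
\item[i)] In every $\psi$-network of single integrators for which $L_+-KL_-$ is definite, every solution reaches agreement.
\item[ii)] Some Schoenberg protocol $\varphi$ satisfies $\varphi\leq\psi\leq K\varphi$ on $(0,\infty)$.
\end{itemize}
In particular, definiteness of $L$ implies global agreement on every signed graph if and only if $\psi$ is a Schoenberg protocol.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm_main} to $\cA=\{(\psi,1),(-\psi,-K)\}$. Its condition iii) reads $D\leq\zeta\psi\leq KD$. Put $\varphi(\zeta)=D(\zeta)/\zeta$, which extends continuously to $0$ because $|\varphi|\leq|\psi|$.
\end{IEEEproof}

\begin{remark}
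If $\psi$ is continuously differentiable and $\psi'(0)>0$, then $L$ is definite exactly when agreement of single integrators is locally exponentially stable. Among such protocols, the Schoenberg protocols are therefore precisely those for which local exponential stability implies global agreement on every signed graph.
\end{remark}

\begin{corollary}\label{cor_concave}
Let $\psi$ be a protocol that is concave on $[0,\infty)$. If $L_+-1.27L_-$ is definite, then both conclusions of Theorem~\ref{thm_suff} hold for the $\psi$-network.
\end{corollary}
\begin{IEEEproof}
The Schoenberg protocol $\varphi_0(\zeta)=\erf(\sqrt\pi\zeta/2)$ is concave on $[0,\infty)$, is bounded by $1$, and has $\varphi_0'(0)=1$. Also $\varphi_0(1)=\int_0^1e^{-\pi t^2/4}dt>0.788>1/1.27$. Hence $\varphi_0\leq\sat\leq1.27\varphi_0$ on $[0,\infty)$.

A nonnegative concave function on $[0,\infty)$ is nondecreasing. So $\psi(\zeta)=c\zeta+\int r\sat(\zeta/r)\,d\rho(r)$, where $c\geq0$ is the slope at infinity and $\rho$ is the measure $-d\psi'$ on $(0,\infty)$. By F1 and dominated convergence, $\varphi(\zeta)=c\zeta+\int r\varphi_0(\zeta/r)\,d\rho(r)$ is a Schoenberg protocol. It satisfies $\varphi\leq\psi\leq1.27\varphi$ on $(0,\infty)$. Apply Theorem~\ref{thm_suff} with $D(\zeta)=\zeta\varphi(\zeta)$.
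\end{IEEEproof}

The role of negative type cannot be seen with a single negative edge, which is the main setting of~\cite{Chen2020}. There the relevant condition is weaker.

\begin{proposition}\label{pro_one}
Let $\psi$ be a nondecreasing protocol. No $\psi$-network with definite $L$ and exactly one negative weight has a disagreement equilibrium if and only if $\psi$ is subadditive on $(0,\infty)$.
\end{proposition}
\begin{IEEEproof}
(Sufficiency) Suppose that $\bu=\mathbf{0}$ at $\by$, and let the negative edge join nodes $1$ and $2$, with $y_1\leq y_2$. Put $\xi_i=\psi(\max\{y_i-y_1,0\})$ and $\boldsymbol{\chi}=E^\top\bxi$. For $y_i\geq y_j$ we have $0\leq\xi_i-\xi_j\leq\psi(y_i-y_j)$. Thus $\chi_k\psi(\zeta_k)\geq\chi_k^2$ on every edge, with equality on the negative one. It follows that $0=-\bxi^\top\bu\geq\bxi^\top L\bxi$, so $\bxi$ is constant and $y_1=y_2$. Now $P(\by)=0$ forces zero tension on all edges of positive weight. Since $L_+$ is definite, $\by$ is constant.

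(Necessity) Suppose that $\psi(r+r')>\psi(r)+\psi(r')$ for some $r,r'>0$. Take the triangle with $w_{12}=1/\psi(r)$, $w_{23}=1/\psi(r')$ and $w_{13}=-1/\psi(r+r')$. It has the disagreement equilibrium $(0,r,r+r')^\top$, and its Laplacian is definite by the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{Clustering Analysis}
The equilibria supplied by Theorem~\ref{thm_main} need not be stable. We now determine when stable ones exist. For a continuously differentiable protocol, a \emph{stable cluster state} of a $\psi$-network is a disagreement equilibrium at which
\begin{equation*}
J(\by)=E\diag\bigl(w_k\psi'(\zeta_k)\bigr)E^\top
\end{equation*}
is definite. For single integrators, this means exponential stability within the invariant hyperplane on which $\one^\top\by$ is constant.

\begin{theorem}\label{thm_cluster}
Let $\psi$ be a continuously differentiable protocol with $\psi'>0$ everywhere.
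\begin{itemize}
\item[i)] No $\psi$-network has a stable cluster state if and only if $\zeta\psi(\zeta)/\psi'(\zeta)$ belongs to $\cD$.
\item[ii)] No $\psi$-network with definite $L$ has a stable cluster state if and only if $\zeta\psi(\zeta)=D_1(\zeta)+\psi'(\zeta)D_2(\zeta)$ for some $D_1,D_2\in\cD$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For i), take the library $\{(\psi,\psi'),(-\psi,-\psi')\}$, for which $L_1(\by)=J(\by)$. For ii), take $\{(\psi,1,\psi'),(-\psi,-1,-\psi')\}$, for which $L_1(\by)=L$ and $L_2(\by)=J(\by)$. Both libraries satisfy Assumption~\ref{asp_lib}, and their obstructions are exactly the networks to be excluded. Each consists of a type and its negative, so~\eqref{eq_alt} is an equality. This equality is the stated condition, and it forces $\sum_sD_s>0$ away from the origin. Both directions now follow from Proposition~\ref{pro_alt}.
\end{IEEEproof}

\begin{example}
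For $\psi(\zeta)=\zeta+\zeta^3$,
\begin{equation*}
\frac{\zeta\psi(\zeta)}{\psi'(\zeta)}=\frac{\zeta^2}{3}+\frac29\Bigl(1-\frac{1}{1+3\zeta^2}\Bigr)\in\cD.
\end{equation*}
So no choice of graph and signed weights gives this protocol a stable cluster state. It is not a Schoenberg protocol, because functions in $\cD$ grow at most quadratically. Hence it does have disagreement equilibria on some graphs with definite $L$. For $\psi(\zeta)=\zeta+\zeta^5$, the same ratio is $\zeta^2+O(\zeta^6)$ and is not quadratic. By Lemma~\ref{lm_flat}, this protocol has a stable cluster state on some signed graph.
\end{example}

\section{A Four-Node Example}\label{sec_example}
Consider four single integrators with the weights
\begin{equation*}
w_{12}=w_{34}=3,\quad w_{23}=4,\quad w_{14}=1,\quad w_{13}=w_{24}=-\theta,
\end{equation*}
where $\theta>0$. The two negative edges lie on a common cycle, so the criterion of~\cite{Chen2020} does not apply. The vector $(1,-1,-1,1)^\top$ is an eigenvector of $L$ with eigenvalue $6-2\theta$. On vectors of the form $(a,b,-b,-a)^\top$, $L$ acts as
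\begin{equation*}
\begin{bmatrix}5-\theta&-3-\theta\\-3-\theta&11-\theta\end{bmatrix},
\end{equation*}
whose determinant is $46-22\theta$. The linear network therefore agrees from every initial state if and only if $\theta<23/11$.

The cut weights are $4-\theta$, $7-\theta$, $5-2\theta$, $6-2\theta$ and $11$, and all are positive for $\theta\leq23/11$. By Theorem~\ref{thm_exact}, the $\tanh$-network agrees from every initial state if and only if $\theta\leq23/11$.

Now use the hard saturation, with $1.9<\theta<23/11$, and set
\begin{equation*}
y_2-y_1=y_4-y_3=\frac{\theta-1}{3},\qquad y_3-y_2=\frac{2\theta-1}{4}.
\end{equation*}
These three gaps are below $1$, and any two consecutive ones add up to more than $1$. Thus
\begin{align*}
u_1=-u_4&=(\theta-1)-\theta+1=0,\\
u_2=-u_3&=-(\theta-1)+(2\theta-1)-\theta=0.
\end{align*}
Near this state the dynamics are affine, and $J$ is the Laplacian of a path with the weights $3,4,3$. Agreement is locally exponentially stable, yet it coexists with an exponentially stable state of four clusters. For $\theta=2$, that state is $\frac1{12}(0,4,13,17)^\top$.

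Since $\sat$ is subadditive on $(0,\infty)$, Proposition~\ref{pro_one} shows that two negative edges are needed for this failure. Since $1.9\cdot1.1<23/11$, the constant $1.27$ in Corollary~\ref{cor_concave} cannot be replaced by $1.1$.

\section{Concluding Remarks}\label{sec_conclusion}
For libraries of static edges with an attracting type of positive weight and a repelling type, a Laplacian test is valid on all signed graphs exactly when its weights are measured against one function of negative type. Such a test places no restriction on the number or position of the negative edges. It extends to nonlinear integrators, and to regular solutions with passive nodes and dynamic edges. The same functions determine which smooth protocols of positive slope admit stable cluster states.

The converse results concern all graphs at once. Their proof gives no bound on the size of an obstruction, and they do not decide agreement for an individual network that fails the tests. For dynamic edges, only sufficiency has been proved. The corresponding classifications for dynamic edges and for vector outputs remain open, as does the best constant in Corollary~\ref{cor_concave}.

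\end{document}
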